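# Path Neural Networks Revisited: Counterexamples and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregating paths is a natural way to take graph neural networks beyond the 1-dimensional Weisfeiler-Leman (1-WL) algorithm. The analysis of Path Neural Networks (PathNNs) by Michel et al. (2023) rests on two theorems. The main one says that the tree of simple paths leaving a node determines its WL-Tree. The second says the same of recursively annotated sets of paths. We show that the main theorem is false at every height $k\ge3$, so no proof of it at full strength exists. Its graph-level consequence fails as well. We then give one-paragraph proofs of two corrected statements. The first theorem holds once each path records the edges from its last node back to itself. The second holds for all three path collections if every shorter path is padded, and fails under its two other natural readings.

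## 1 Introduction

Message passing graph neural networks (GNNs) cannot separate graphs that 1-WL fails to separate (Morris et al., 2019; Xu et al., 2019). A model that replaces neighborhoods by paths sees structure that 1-WL misses. To be strictly more powerful, however, it must also retain everything that 1-WL sees.

Michel et al. (2023) make two claims of this kind about the WL-Trees $W_v^k$, the trees of simple paths $AP_v^k$ and the annotated path sets $\tilde P_v^k$, all defined in Section 3.

- **Tree claim** (their Theorem 3.3, which they call their main theorem). If $W_v^k\ne W_u^k$, then $AP_v^k\ne AP_u^k$. The converse can fail.
- **Annotation claim** (their Theorem 3.5). For single shortest paths, all shortest paths and all simple paths, if $W_v^k\ne W_u^k$, then $\tilde P_v^k\ne\tilde P_u^k$. The converse can fail.

**We do not prove the tree claim as stated, because it is false.** A node of a triangle and the middle node of a five-node path have the same tree of simple paths: a root with two chains of two nodes. Their WL-Trees of height 3 differ, since only the second reaches a node of degree one in two steps.

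This paper makes three contributions:

- We refute the tree claim for nodes and for whole graphs. We prove a corrected version, which also gives the original claim under a sharp girth condition.
- We prove the annotation claim, for all three collections and all $k$, under one reading of its padding rule, and refute it under the other two.
- We show that PathNN on all shortest paths, as published, is incomparable with 1-WL, and that a small change makes it strictly more powerful.

## 2 Related Work

**Trees of paths.** The tree of simple paths from a node goes back to Godsil (1981). Chen et al. (2022) base a GNN on a variant in which paths may return to the root. The closest precedent for our negative results is Bause et al. (2024, Appendix A), who disprove the node-level claim that this variant determines the WL-Tree. Theorem 1(a) is the analogue of their observation. Their Table 1 still lists PathNN on all shortest paths as stronger than 1-WL, and we know of no earlier version of Theorem 1(b) or Propositions 4 and 6. Exchanging limbs at a cut vertex, as we do in Theorem 1(b), is a classical device (Schwenk, 1973).

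**Recovering 1-WL from paths.** Path-WL (Graziani et al., 2024) aggregates all paths up to a fixed length in every round, and dominates 1-WL because these include the edges. Our proof of Theorem 5 is that observation applied to annotated path sets, and we claim no novelty for the idea. Theorem 2 uses the standard lifting of walks along a covering map (see Angluin, 1980). Edges that close a cycle are also recorded by the self-avoiding walk tree of Weitz (2006) and the walk features of Tönshoff et al. (2023). Our proofs use no result from these papers.

## 3 Expressive Power of Path Neural Networks

We first fix notation, then examine the two claims, and finally draw the consequences for the networks.

### 3.1 Notation

Graphs are finite, simple and undirected, and all nodes start with the same label, as in the two claims. Nodes of different graphs are compared in the disjoint union. We write $\mathcal N(v)$ for the neighbors of $v$ and $\{\!\{\cdot\}\!\}$ for multisets. The cycle and the path graph on $n$ nodes are $C_n$ and $L_n$. Equality of rooted trees means isomorphism.

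The *WL-Tree* $W_v^k$ has one node for each walk from $v$ with at most $k$ edges. The parent of a walk is obtained by deleting its last step. Equivalently, $W_v^0$ is a single node and $W_v^k$ is a root with subtrees $W_w^{k-1}$, $w\in\mathcal N(v)$. This tree is the color of $v$ after $k$ iterations of 1-WL.

A *path* $\pi=(v_0,\dots,v_j)$ is a walk with distinct nodes, and its length is $j$. The *AP-Tree* $AP_v^k$ is the subtree of $W_v^k$ formed by the paths.

The collections $\mathcal{SP}$, $\mathcal{SP}^+$ and $\mathcal{AP}$ consist, respectively, of one chosen shortest path for each connected pair of nodes, all shortest paths, and all paths. For a collection $\mathcal P$, let $\mathcal P_v$ be its set of paths starting at $v$. An edge is the unique shortest path between its ends, so all three collections contain every path of length one.

### 3.2 Theoretical Framework

Proofs are deferred to Appendix A. We start with the failure of the tree claim.

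**Theorem 1.**

*(a) Let $g\ge3$, let $v$ be a node of $C_g$, and let $u$ be the middle node of $L_{2g-1}$. Then $AP_v^k=AP_u^k$ for all $k$, but $W_v^k\ne W_u^k$ for all $k\ge g$.*

*(b) There are two connected graphs on 14 nodes that have the same multiset of AP-Trees at every height and are separated by three iterations of 1-WL.*

Part (b) shows that neither taller trees nor an injective readout rescues the claim. The published proof locates a difference in degree at the end of a path and concludes that the AP-Trees differ. But the number of children of a path is the degree of its last node *minus the number of that node's neighbors already on the path*. The correction is to record these neighbors.

**Definition.** The *marked AP-Tree* $M_v^k$ is $AP_v^k$ with each path $\pi=(v_0,\dots,v_j)$ of length $j<k$ labeled by
$$R(\pi)=\{\,i<j : v_i\in\mathcal N(v_j)\,\}.$$
The marks are sets of levels and contain no node identities. Isomorphisms must preserve them.

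**Theorem 2.** *If $W_v^k\ne W_u^k$, then $M_v^k\ne M_u^k$. Moreover, for every $k\ge3$ there are nodes with $W_v^k=W_u^k$ and $AP_v^k\ne AP_u^k$, and hence $M_v^k\ne M_u^k$.*

**Corollary 3.** *In a graph with no cycle of length at most $k$, $W_v^k\ne W_u^k$ implies $AP_v^k\ne AP_u^k$. In particular, this implication holds in every graph when $k\le2$.*

Theorem 1(a) with $g=k$ shows that cycles of length $k$ cannot be allowed in Corollary 3.

We now turn to annotations, identifying each object with its injective hash. Let $\tilde P_v^0$ be the same symbol for all $v$. For $k\ge1$, let $\tilde P_v^k$ be the multiset of sequences
$$\big(\tilde P_{v_0}^{k-1},\dots,\tilde P_{v_j}^{k-1},\underbrace{\bot,\dots,\bot}_{k-j}\big),$$
one for each *admitted* path $(v_0,\dots,v_j)\in\mathcal P_v$. Here $\bot$ is a dummy symbol.

Michel et al. state their theorem for paths of length $k$, while its proof says in passing that terminating nodes are extended with dummy nodes. This leaves three readings:

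- *No padding* admits the paths of length exactly $k$.
- *Dead-end padding* also admits the shorter paths that have no extension in $\mathcal P_v$.
- *Full padding* admits all paths of length at most $k$.

The second may well be the intended one, but only the third makes the claim true.

**Proposition 4.** *With no padding, the annotation claim fails at $k=2$ for all three collections. With dead-end padding, it fails at $k=2$ for $\mathcal{SP}^+$ and for every choice of $\mathcal{SP}$.*

**Theorem 5.** *Let $\mathcal P\in\{\mathcal{SP},\mathcal{SP}^+,\mathcal{AP}\}$ and use full padding. If $W_v^k\ne W_u^k$, then $\tilde P_v^k\ne\tilde P_u^k$. Moreover, for every $k\ge3$ there are nodes with $W_v^k=W_u^k$ and $\tilde P_v^k\ne\tilde P_u^k$.*

The readings differ in how they count neighbors. Under full padding, each neighbor contributes exactly one sequence with two non-dummy entries. Under the other readings it may appear only through its extensions, whose number varies from neighbor to neighbor.

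### 3.3 Model Architecture

Starting from equal initial states, layer $k$ of the published PathNN computes
$$\mathbf h_v^{(k)}=F_k\Big(\mathbf h_v^{(k-1)},\ \{\!\{(\mathbf h_{v_0}^{(k-1)},\dots,\mathbf h_{v_k}^{(k-1)}) : (v_0,\dots,v_k)\in\mathcal P_v\}\!\}\Big)\tag{1}$$
for some function $F_k$. After $K$ layers, a readout is applied to the multiset of node states. These layers use no padding, so Theorem 5 does not cover them. For shortest paths, keeping the previous state in (1) does not close the gap.

**Proposition 6.** *There are two connected graphs on 11 nodes that 1-WL separates, but on which every network of the form (1) with $\mathcal P=\mathcal{SP}^+$ gives the same output, whatever its depth, layers and readout.*

Such networks can separate $C_6$ from two triangles, which 1-WL cannot, so the two are incomparable. The remedy costs two extra sequences per edge in each layer.

**Corollary 7.** *Add the padded paths of length one to the multiset in (1) for every $k\ge2$, and let the layers and the readout be injective. Then the $K$-layer network separates all graphs that $K$ iterations of 1-WL separate. For $\mathcal{SP}^+$ and $\mathcal{AP}$ it is isomorphism invariant, and for $K\ge3$ it is strictly more powerful than $K$ iterations of 1-WL.*

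## 4 Conclusion

A tree of simple paths does not determine the WL-Tree, because it confuses a dead end with an edge leading back to the path. Marking such edges repairs the tree claim, and keeping the paths of length one repairs the annotation claim. Two questions remain unsettled here: whether the annotation claim holds for $\mathcal{AP}$ alone under dead-end padding, and whether the unmodified network (1) on $\mathcal{AP}$ dominates 1-WL. The experimental results of Michel et al. are not affected.

## References

Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.

Bause, F., Moustafa, S., Langguth, J., Gansterer, W. N., and Kriege, N. M. On the two sides of redundancy in graph neural networks. *ECML PKDD*, 2024. arXiv:2310.04190.

Chen, R., Zhang, S., U, L. H., and Li, Y. Redundancy-free message passing for graph neural networks. *NeurIPS*, 2022.

Godsil, C. D. Matchings and walks in graphs. *Journal of Graph Theory*, 5:285–297, 1981.

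Graziani, C., Drucks, T., Jogl, F., Bianchini, M., Scarselli, F., and Gärtner, T. The expressive power of path-based graph neural networks. *ICML*, PMLR 235:16226–16249, 2024.

Michel, G., Nikolentzos, G., Lutzeyer, J., and Vazirgiannis, M. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023. arXiv:2306.05955.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Schwenk, A. J. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*. Academic Press, 1973.

Tönshoff, J., Ritzert, M., Wolf, H., and Grohe, M. Walking out of the Weisfeiler Leman hierarchy: Graph learning beyond message passing. *TMLR*, 2023.

Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

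## A Proofs

### A.1 Proof of Theorem 1

**(a)** A path from $v$ or from $u$ chooses one of two directions and can continue for up to $g-1$ steps. Both AP-Trees are therefore a root with two chains of $g-1$ nodes, cut at height $k$.

Every node at levels $0,\dots,k-1$ of $W_v^k$ has at least two children. For $k\ge g$, an end of $L_{2g-1}$ occurs at level $g-1$ of $W_u^k$ with exactly one child. Hence $W_v^k\ne W_u^k$.

If the AP-Trees are required to reach level $k$, attach a pendant path of length $k$ to each of $v$ and $u$. This adds the same chain to both AP-Trees and leaves the previous paragraph valid.

**(b)** Take two adjacent nodes, called *hubs*, and attach two *pieces* to each. A piece is of one of two kinds:

- a *triangle*: two new nodes, adjacent to each other and to the hub;
- a *fork*: four new nodes, forming two pendant paths of length two at the hub.

In $G$, one hub has two triangles and the other has two forks. In $H$, each hub has one piece of each kind. Both graphs are connected and have 14 nodes.

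Changing the kind of a piece does not change the AP-Trees of any node $x$ outside it, hubs included. Indeed, a path from $x$ can enter the piece only through its hub, and then cannot leave. The piece therefore contributes two chains of two nodes below each path ending at that hub, and nothing else, whichever kind it is.

Match the hubs of $G$ with those of $H$, and match the pieces isomorphically by kind. This gives a bijection $x\mapsto x'$ between the nodes. For a given $x$, turn into forks all pieces of $G$ not containing $x$ and all pieces of $H$ not containing $x'$. The resulting graphs, rooted at $x$ and $x'$, are isomorphic. Hence $AP_x^k=AP_{x'}^k$ for all $k$.

The hubs are the only nodes of degree 5. For a hub $h$, count the nodes at level 2 of $W_h^3$ that have exactly one child. These are the walks of length two from $h$ to a node of degree one, so there are two for each fork at $h$. The counts are $0$ and $4$ in $G$, and $2$ and $2$ in $H$. Thus three iterations of 1-WL separate the graphs. ∎

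### A.2 Proof of Theorem 2 and Corollary 3

We recover $W_v^k$ from $M_v^k$. From each $\pi=(v_0,\dots,v_j)$ with $j<k$, draw arcs to its children and to its ancestors at the levels in $R(\pi)$. This rooted digraph depends only on the marked tree. A neighbor of $v_j$ either lies off $\pi$ and is the last node of exactly one child, or lies on $\pi$ and is the last node of exactly one of those ancestors. So taking last nodes maps the out-neighbors of $\pi$ bijectively onto $\mathcal N(v_j)$. A directed walk from the root with fewer than $k$ arcs ends at a level less than $k$, so this bijection applies at each of the first $k$ steps. The tree of directed walks from the root with at most $k$ arcs is therefore $W_v^k$.

For the second assertion, take $v\in C_6$ and $u\in C_3$. Both WL-Trees are complete binary trees, but only $v$ starts a path of length three.

For the corollary, a mark $i\in R(\pi)$ with $i\le j-2$ would give a cycle $v_i,\dots,v_j$ of length $j-i+1\le k$. Without such cycles, the root has no marks and $R(\pi)=\{j-1\}$ for $1\le j<k$. Hence $AP_v^k$ determines $M_v^k$. ∎

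### A.3 Proof of Proposition 4

With no padding, compare a node of $L_2$ with the middle node of $L_3$. Their degrees differ, but neither starts a path of length two, so both annotated sets are empty.

For dead-end padding, give $v$ neighbors $a_1,\dots,a_4$ and, in a separate component, give $u$ neighbors $b_1,\dots,b_4$. Add edges and pendant leaves as follows.

| Root | Edges among its neighbors | Leaves attached to its neighbors | Degrees of its neighbors |
|---|---|---|---|
| $v$ | $a_1a_2$ | $1,1,4,4$ | $3,3,5,5$ |
| $u$ | $b_2b_3,\ b_3b_4$ | $2,3,2,3$ | $3,5,5,5$ |

The last column shows that $W_v^2\ne W_u^2$.

The nodes at distance two from each root are its ten leaves, and each is reached by a unique shortest path. Every neighbor carries a leaf, so no shorter path is a dead end. The annotation $\tilde P_x^1$ records exactly the degree of $x$. Writing degrees for annotations, both $\tilde P_v^2$ and $\tilde P_u^2$ consist of two copies of $(4,3,1)$ and eight copies of $(4,5,1)$. ∎

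### A.4 Proof of Theorem 5

We show by induction on $k$ that $\tilde P_v^k=\tilde P_u^k$ implies $W_v^k=W_u^k$. The case $k=0$ is trivial. For $k\ge1$, the sequences with exactly two non-dummy entries come from the paths of length one, one for each neighbor. Reading off their second entries gives
$$\{\!\{\tilde P_w^{k-1}:w\in\mathcal N(v)\}\!\}=\{\!\{\tilde P_w^{k-1}:w\in\mathcal N(u)\}\!\}.$$
By induction, the same equality holds with $W_w^{k-1}$ in place of $\tilde P_w^{k-1}$. This says that $W_v^k=W_u^k$.

For the second assertion, take $v\in C_6$ and $u\in C_3$, whose WL-Trees agree. Each collection contains a path of length three from $v$ to the opposite node, and no path of length three from $u$. For $k\ge3$, only $\tilde P_v^k$ contains a sequence with four non-dummy entries. ∎

### A.5 Proof of Proposition 6

Form $G$ from $L_{10}$, and $H$ from the disjoint union of $L_6$ and $C_4$, by adding an *apex* adjacent to all ten nodes. Call the original graph the *rim*. In both graphs the apex has degree 10, two rim nodes have degree 2, and eight have degree 3.

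Both graphs have diameter two, so layers $k\ge3$ receive empty multisets. The state $\mathbf h_v^{(1)}$ is a function of $\deg v$. Every later state of $v$ is thus a function of $\deg v$ and of the multiset $S(v)$ of degree sequences along the shortest paths of length two from $v$. For the apex, $S(v)$ is empty. For a rim node $v$, these paths are of two kinds:

- all paths of length two from $v$ within the rim, which are shortest because the rim has no triangle;
- one path through the apex to each rim node other than $v$ and its neighbors.

The two rims carry the same multiset of degrees. So $\deg v$ and $S(v)$ are determined, in the same way in both graphs, by the degrees along the rim paths of length at most two from $v$.

No node is within rim distance two of both nodes of degree 2. These degree sequences therefore depend only on whether the rim distance from $v$ to the nearest node of degree 2 is $0$, $1$, $2$, or greater (possibly infinite). The four cases occur $2,2,2,4$ times in each graph. Hence the multisets of final states agree.

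On the other hand, $W_v^5$ displays the degrees along all walks of length at most four from $v$. In $G$, every node of degree 3 starts such a walk that avoids degree 10 and ends at degree 2. In $H$, the nodes of $C_4$ have degree 3 and start no such walk. Their WL-Trees of height 5 do not occur in $G$, so 1-WL separates the graphs. ∎

### A.6 Proof of Corollary 7

By injectivity, $\mathbf h_v^{(k)}$ determines the multiset given to layer $k$. As in A.4, its sequences with two non-dummy entries yield $\{\!\{\mathbf h_w^{(k-1)}:w\in\mathcal N(v)\}\!\}$. By induction, $\mathbf h_v^{(k)}$ determines $W_v^k$, so the output determines the multiset of the trees $W_v^K$.

Layer 3 separates the nodes of $C_6$ from those of two triangles, since only the former receive a path of length three. The later layers and the readout preserve this difference, which 1-WL never detects. Finally, isomorphisms preserve $\mathcal{SP}^+$ and $\mathcal{AP}$, so for these collections isomorphic graphs receive the same output. ∎
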